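# A Doubling Argument for the Recursive Teaching Dimension of VC Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Cheng and Tang [CCT16] proved that every concept class $\mathcal C\subseteq\{0,1\}^n$ of VC dimension $d$ has recursive teaching dimension at most $2^{d+1}(d-2)+d+4$. Their proof uses the pigeonhole principle to exchange part of a sample for new examples. So does the later quadratic bound of Hu et al. [HWLW17].

We give an argument that needs neither the pigeonhole step nor the exchange. A short induction shows that if no concept can be taught with $\binom m2$ examples, then the class has $2^m$ patterns on at most $\binom m2+1$ indices. The Sauer–Shelah lemma then gives the bound $O(d^2\log^2 d)$, and it gives the exact inequality of [CCT16] for $d\le1$ and for all $d\ge8$. We also prove the inequality for the six remaining values of $d$. For those we condense the original argument and claim no new idea.

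## 1 Introduction

How many labeled examples must a teacher show to single out a concept, and is this number controlled by the VC dimension? Throughout, a *concept class* is a nonempty set $\mathcal C\subseteq\{0,1\}^n$. Its *patterns* on $U\subseteq[n]$ are the restrictions $c|_U$ with $c\in\mathcal C$. The set $U$ is *shattered* if all $2^{|U|}$ patterns occur, and $\mathrm{VCD}(\mathcal C)$ is the largest size of a shattered set.

A *sample* $p$ is a set of labeled examples $(i,b)\in[n]\times\{0,1\}$ with distinct indices $i$. It selects the subclass

$$\mathcal C_p=\{c\in\mathcal C: c_i=b\text{ for all }(i,b)\in p\}.$$

We say that $p$ is *realized* in $\mathcal C$ if $\mathcal C_p\neq\emptyset$, and that it *teaches* $c$ in $\mathcal C$ if $\mathcal C_p=\{c\}$. Two samples *conflict* if they give opposite labels to some index.

**Definition 1** ([ZLHZ11])**.** The *recursive teaching dimension* $\mathrm{RTD}(\mathcal C)$ is the least $t$ for which $\mathcal C$ can be emptied by repeatedly deleting a concept that is taught, among those still present, by at most $t$ examples.

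**Example 2.** Let $\mathcal C=\{000,010,100,101\}$. Teaching $000$ takes two examples, but the deletion order $010,101,000,100$ shows that $\mathrm{RTD}(\mathcal C)=1$. No pair of indices is shattered. Nevertheless, $\mathcal C$ realizes four pairwise conflicting samples of size two: read $c_1$, and then read $c_2$ if $c_1=0$ and $c_3$ if $c_1=1$. Families of this kind replace shattered sets in our argument.

Kuhlmann [Kuh99] showed that VC dimension one implies $\mathrm{RTD}(\mathcal C)=1$. For VC dimension $d$, Moran et al. [MSWY15] proved the bound $O(d2^d\log\log|\mathcal C|)$. Chen, Cheng and Tang [CCT16] obtained the first bound in terms of $d$ alone, and Hu et al. [HWLW17] improved it to $O(d^2)$. Recent preprints [CLW26, BCIM26] give matching quadratic lower bounds. Our concern here is the simplicity of the proof of the upper bound.

### 1.1 Our Results

We show that $\mathrm{RTD}(\mathcal C)\le\binom m2$ as soon as $2^m$ exceeds the Sauer–Shelah bound for $\binom m2+1$ indices (Theorem 4). The work is done by Lemma 5, which does not mention VC dimension. Its induction step rests on one observation: a set that is at least as large as $\mathcal V$ and misses an element of $\mathcal V$ must contain an element outside $\mathcal V$.

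The resulting bound is polynomial in $d$, although weaker than that of [HWLW17] by a factor of order $\log^2d$. It implies the theorem of [CCT16] except when $2\le d\le7$. **For these six values the simplification falls short.** Section 3 covers them with the counting step of [CCT16], proved in full.

Several ingredients are borrowed. Passing to a smallest nonempty subclass $\mathcal C_s$ comes from [Kuh99, MSWY15, CCT16]. Accumulating patterns over many such steps and finishing with the Sauer–Shelah lemma is the plan of [HWLW17], the closest earlier work. Our conflicting samples are the branches of a mistake tree in the sense of Littlestone [Lit88]. Such trees are used in [ZRL26] to bound RTD in terms of both the VC and the Littlestone dimension. What we have not seen elsewhere is Lemma 5, which grows such a tree on few indices by letting each branch choose its own index from $s$.

## 2 Upper Bound by Doubling

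Write $B(d)=2^{d+1}(d-2)+d+4$ and $\Phi_d(N)=\sum_{j=0}^d\binom Nj$. The statement to be proved is the following.

**Theorem 3** ([CCT16])**.** *If $\mathrm{VCD}(\mathcal C)=d$, then $\mathrm{RTD}(\mathcal C)\le B(d)$.*

Outside the range $2\le d\le 7$ we deduce it from the next bound.

**Theorem 4.** *Let $\mathrm{VCD}(\mathcal C)=d$, and let $m\ge1$ be an integer with $\Phi_d\big(\binom m2+1\big)<2^m$. Then $\mathrm{RTD}(\mathcal C)\le\binom m2$. In particular, for $d\geq 1$,*

$$\mathrm{RTD}(\mathcal C)\le 2d^2\big(\lceil\log_2d\rceil+3\big)^2.$$

The only outside result we use is the Sauer–Shelah lemma [Sau72, She72]: *a class of VC dimension at most $d$ has at most $\Phi_d(N)$ patterns on any set of at most $N$ indices.* We combine it with the standard estimate $\Phi_d(N)\le(eN/d)^d$ for $N\ge d\ge1$.

Let $\mathrm{TS}_{\min}(\mathcal C)$ be the least size of a sample that teaches some concept in $\mathcal C$. If $p$ teaches $c$ in $\mathcal C_s$, then $s\cup p$ teaches $c$ in $\mathcal C$. Hence every realized sample $s$ satisfies

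$$\mathrm{TS}_{\min}(\mathcal C_s)\ge \mathrm{TS}_{\min}(\mathcal C)-|s|. \tag{1}$$

**Lemma 5.** *Let $m\ge1$ and $\mathrm{TS}_{\min}(\mathcal C)>\binom m2$. Then $\mathcal C$ realizes $2^m$ pairwise conflicting samples of size $m$ that together use at most $\binom m2+1$ indices.*

It helps to recall where the earlier proofs spend their effort. They choose a sample $s$ of a prescribed size with $\mathcal C_s$ nonempty and as small as possible, and consider the patterns of $\mathcal C_s$ on some set. They then seek *one* index of $s$ at which all of these patterns [CCT16], or many of them [HWLW17], extend in both ways. The exchange and the pigeonhole principle serve to find this common index.

We let the index depend on the pattern. Its existence is then immediate from the choice of $s$. The price is that all indices of $s$ may be used. We can afford this, because the number of indices grows quadratically while the number of patterns grows exponentially.

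*Proof of Lemma 5.* For $m=1$, the class has two concepts. They differ at some index $i$, and we take the samples $\{(i,0)\}$ and $\{(i,1)\}$.

Assume the lemma for $m$, and let $\mathrm{TS}_{\min}(\mathcal C)>\binom{m+1}2=\binom m2+m$. Among the realized samples of size at most $m$, choose $s$ so that $\mathcal V=\mathcal C_s$ is smallest. By (1) and the induction hypothesis, $\mathcal V$ realizes $2^m$ pairwise conflicting samples of size $m$ on at most $\binom m2+1$ indices.

Let $p$ be one of them. The choice of $s$ gives $|\mathcal C_p|\ge|\mathcal V|$. Also, $\mathcal C_p$ misses a concept of $\mathcal V$, because $\mathcal V$ realizes a sample that conflicts with $p$. So $\mathcal C_p$ contains a concept outside $\mathcal V$, as well as one inside $\mathcal V$. These two concepts differ at some index $i$ of $s$. Therefore $p\cup\{(i,0)\}$ and $p\cup\{(i,1)\}$ are both realized samples of size $m+1$.

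Replace every $p$ by its two extensions. This gives $2^{m+1}$ pairwise conflicting samples. All new indices come from $s$, so at most $\binom m2+1+m=\binom{m+1}2+1$ indices are used. □

| labels of $p$ on indices $3,4$ | a concept of $\mathcal C_p\cap\mathcal V$ | a concept of $\mathcal C_p\setminus\mathcal V$ | index added to $p$ |
|:-:|:-:|:-:|:-:|
| 00 | 00 00 … | 10 00 … | 1 |
| 01 | 00 01 … | 01 01 … | 2 |
| 10 | 00 10 … | 01 10 … | 2 |
| 11 | 00 11 … | 10 11 … | 1 |

*Figure 1: A possible step from $m=2$ to $m=3$, with $s=\{(1,0),(2,0)\}$. The eight patterns shown shatter no three of the four indices, and the proof does not need them to.*

*Proof of Theorem 4.* Concepts that realize conflicting samples have different patterns on the indices used. So if $\mathrm{TS}_{\min}(\mathcal C)>\binom m2$, Lemma 5 gives $2^m$ patterns on at most $N=\binom m2+1$ indices, contrary to the Sauer–Shelah lemma. The same applies to every nonempty subclass, since its VC dimension is at most $d$. We can therefore keep deleting concepts taught by at most $\binom m2$ examples, which proves the first claim.

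It remains to choose $m$ when $d\geq1$. Take $m=ad$ with an integer $a\ge2$. Then $d\le N\le m^2/2$, so $\Phi_d(N)<(3da^2/2)^d$. Consequently

$$3da^2\le2^{a+1}\quad\Longrightarrow\quad \mathrm{RTD}(\mathcal C)\le (ad)^2/2. \tag{2}$$

Put $\ell=\lceil\log_2d\rceil$ and $a=2\ell+6$. The hypothesis of (2) holds because $d\le2^\ell$ and $3(\ell+3)^2\le2^{\ell+5}$ for all $\ell\ge0$. □

*Proof of Theorem 3 for $d\le1$ and $d\ge8$.* We substitute into Theorem 4.

- For $d=0$ take $m=1$, and for $d=1$ take $m=2$. Since $\Phi_0(1)=1<2$ and $\Phi_1(2)=3<4$, we get the bounds $0=B(0)$ and $1=B(1)$.

- For $d=8$ take $m=78$. Then $\binom m2=3003\le3084=B(8)$, and
$$\Phi_8(3004)\le\binom{3012}8<\frac{(3\cdot2^{10})^8}{8!}=\frac{6561}{40320}\,2^{80}<2^{78}.$$

- For $d\ge9$ use (2) with $a=d+2$. It suffices that
$$3d(d+2)^2\le2^{d+3}\qquad\text{and}\qquad d^2(d+2)^2\le2^{d+2}(d-2).$$
At $d=9$ these read $3267\le4096$ and $9801\le14336$. Each further step in $d$ multiplies the left sides by at most $(10/9)^4<2$ and the right sides by at least $2$. □

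## 3 Upper Bound in Dimensions Two to Seven

For small $d$, counting patterns loses too much. For instance, Theorem 4 gives $55$ when $d=2$, whereas $B(2)=6$. Here we repeat the induction of Lemma 5 with $s$ long enough that one index serves every $p$. This is the argument of [CCT16] in contrapositive form. It is valid for all $d$, but we need its conclusion only for $2\le d\le7$.

**Lemma 6.** *If $d\geq 0$ and $\mathrm{TS}_{\min}(\mathcal C)>B(d)$, then $\mathcal C$ shatters a set of $d+1$ indices.*

*Proof.* For $d=0$, take an index at which two concepts differ. For $d\ge1$, put

$$k=B(d)-B(d-1)=2^d(d-1)+1.$$

Among the realized samples of size at most $k$, choose $s$ so that $\mathcal V=\mathcal C_s$ is smallest. By (1) and induction, $\mathcal V$ shatters a set $Z$ of $d$ indices. None of them occurs in $s$, because $\mathcal V$ is constant on the indices of $s$. Moreover $|s|=k$, since otherwise adding an example from $Z$ would shrink $\mathcal V$.

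For each labeling $p$ of $Z$, let $F_p$ consist of the examples of $s$ with which all concepts of $\mathcal C_p$ agree. The sample $p\cup(s\setminus F_p)$ selects exactly $\mathcal V_p$, a nonempty proper subset of $\mathcal V$. Its size $d+k-|F_p|$ must therefore exceed $k$, so $|F_p|\le d-1$.

The $2^d$ sets $F_p$ thus cover at most $k-1$ examples, and some $(i,b)\in s$ lies in none of them. For every $p$, some concept of $\mathcal C_p$ has label $1-b$ at $i$, while the concepts of $\mathcal V_p$ have label $b$. Hence $Z\cup\{i\}$ is shattered. □

If $\mathrm{VCD}(\mathcal C)=d$, Lemma 6 shows that every nonempty subclass has a concept taught by at most $B(d)$ examples. Deleting such concepts one at a time completes the proof of Theorem 3.

## 4 Conclusion and Open Problem

A polynomial bound on the recursive teaching dimension follows from the Sauer–Shelah lemma and one comparison of sizes, $|\mathcal C_p|\ge|\mathcal V|$. The exchange arguments of [CCT16, HWLW17] add better constants in small dimensions and remove two logarithmic factors.

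We leave open whether an argument as direct as Lemma 5 can reach the constants of Theorem 3 for $2\le d\le7$. The natural first case is the bound $\mathrm{RTD}(\mathcal C)\le6$ for VC dimension two.
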